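\documentclass{scrartcl}

\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\proba{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\def\A{\mathbf{A}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}
\def\W{\mathbf{W}}
\def\M{\mathbf{M}}
\def\D{\mathbf{D}}
\def\bS{\mathbf{S}}
\def\bx{\mathbf{x}}
\def\In{\mathrm{In}}
\def\Out{\mathrm{Out}}
\def\Off{\mathrm{Off}}
\def\Idle{\mathrm{Idle}}
\def\machine{\mathcal{M}}
\DeclareMathOperator{\Max}{Max}
\DeclareMathOperator{\Min}{Min}

\begin{document}

\title{Where Kernels Stop: the exact backlog decay rate of a feed-forward priority network is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For small networks of slotted queues, the kernel method gives the decay rate of the backlog tail as the root of an explicit equation.
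We show that no such result holds for general feed-forward networks.
We construct one fixed, stable network of unit-rate servers, with static priorities and independent Bernoulli flows, in which only three arrival rates vary.
For rational values of these rates, it is undecidable whether the generating function of the stationary backlog at the last server has a given rational number as its radius of convergence.
Moreover, this radius is not a semi-algebraic function of the three rates, and it is not definable in any o-minimal expansion of the real field.
Approximation remains possible: in every stable feed-forward network of unit-rate FIFO or priority servers, with independent, bounded, i.i.d.\ arrivals given by rational probabilities, the inverse of the radius can be computed to any precision.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The buffers of a packet network are sized from estimates of the form $\proba(\X\ge R)\approx\delta^{-R}$, where $\X$ is the stationary backlog of a server.
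The \emph{decay rate} $\delta$ is the radius of convergence of the generating function of $\X$.
Any exact analysis of the tail has to find this number first.

Stochastic network calculus provides upper bounds on such tails, and its most accurate techniques have recently been extended to tandems~\cite{B22,CM23}.
Bouillard, Comte, de Panafieu and Mathieu~\cite{BCPM18} proposed to obtain exact tails with the kernel method.
They consider slotted servers and treat a single queue, two priority classes, and two queues in tandem.
In each case, $\delta$ is given by an equation built from the generating functions of the arrivals.
They name networks as the main open direction, and they point out that their analysis merges the flows at every queue.
The kernel method is well developed in dimension two~\cite{Z21}, but it reaches only special models in higher dimension, such as that of~\cite{DDZ18}.

Large deviation theory has pursued the same goal.
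It gives the decay rates in trees~\cite{C95} and in a class of acyclic networks~\cite{BPT98}, but the server-by-server argument breaks down in general~\cite{GO98}.
For multiclass feed-forward FIFO networks with deterministic service, Majewski~\cite{Ma98} characterizes the tails by minimization problems over paths, and notes that no general algorithm was available to solve them.

Impossibility results are known for other models.
The closest is due to Gamarnik~\cite{G07}.
He uses counter machines to prove that large deviation rates are undecidable for constrained random walks, and for queueing systems under ``generalized priority'' policies, which may idle.
There, the instructions of the machine are written into the transition rules.
Gamarnik and Katz~\cite{GK09} prove that stability is undecidable under static priorities, using feedback, finite buffers and deterministic arrivals.
A feed-forward network with unlimited buffers and independent random flows offers none of these mechanisms, and its stability is settled by its loads.

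In this article, we prove that the exact analysis of~\cite{BCPM18} cannot be extended to such networks.
We use only the ingredients of that paper: unit-rate slotted servers, static priorities, and independent i.i.d.\ flows, here Bernoulli.
For one fixed network with three variable arrival rates, no algorithm decides whether $\delta$ equals a given rational number (Theorem~\ref{th:undecidable}).
No formula made of finitely many algebraic operations, exponentials, logarithms, implicit equations and case distinctions gives $\delta$ as a function of these rates (Theorem~\ref{th:formula}).
The network is large, it is not a tandem, and its loads are close to $1$.
We also prove that $1/\delta$ can be approximated to any precision in stable feed-forward networks of FIFO or priority servers with independent, bounded, i.i.d.\ arrivals (Theorem~\ref{th:approx}).
This differs from the random walks of~\cite{G07}, where the rates cannot even be approximated.

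In \S\ref{sec:model}, we define the networks and recall their basic properties.
In \S\ref{sec:terms}, we encode the halting problem in an inequality between running maxima of continuous paths.
The main construction is in \S\ref{sec:network}: it is a network that evaluates these running maxima on the fluctuations of its own arrivals, while its last buffer is filling up.
A halting computation then gives a more likely way to overflow.
Approximation is treated in \S\ref{sec:approx}.

\section{Feed-forward networks}
\label{sec:model}

A network has servers $1,\dots,J$, with unlimited buffers, and finitely many flows.
The route of each flow is an increasing sequence of servers.
The numbers of packets of a flow $f$ that enter the network in successive slots are i.i.d.\ and bounded, with generating function $A_f$.
Distinct flows are independent.
The load of a server is the sum of the mean rates of the flows that cross it, and we always assume that all loads are less than $1$.

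The network is empty at time $0$.
In each slot $t\ge1$, every non-empty server first serves one packet.
The served packets then join their next server or leave, and the new packets join their first server.
A server follows either a static priority order on its flows, or the FIFO policy, with simultaneous arrivals ranked by a fixed order on the flows.

\paragraph{Sample paths}

Let $\A_f(s,t)$ be the number of packets of $f$ that enter the network in slots $s+1,\dots,t$.
At a given server, $\In_f(s,t)$ and $\Out_f(s,t)$ count those that join and leave this server in the same slots.
Several indices denote a sum.
If $\mathbf{U}_t$ is the number of packets of $f$ upstream of the server at the end of slot $t$, then
\begin{equation}
\label{eq:conservation}
\In_f(s,t)=\A_f(s,t)+\mathbf{U}_s-\mathbf{U}_t .
\end{equation}
A \emph{leading group} consists of all the flows of a server, or of its first few flows in the priority order.
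Its backlog satisfies $\X_{t+1}=(\X_t-1)_++\In(t,t+1)$, so that
\begin{equation}
\label{eq:backlog}
\X_t\le 1+\X_s+\max_{s\le t'\le t}\big[\In(t',t)-(t-t')\big].
\end{equation}
Every slot is \emph{offered} to a leading group.
The flow with the lowest priority is offered the slots that the other flows do not use.
In both cases, write $\Off(s,t)$ for the number of offered slots.
By induction on $t$, the number of those that are unused is $\max_{s\le t'<t}(\Off(s,t'+1)-\X_s-\In(s,t'))_+$.
Hence
\begin{equation}
\label{eq:unused}
\Off(s,t)-\Out(s,t)=\max_{s\le t'\le t}\big(\Off(s,t')-\X_s-\In(s,t')\big)_++O(1),
\end{equation}
where the last term is $0$ or $1$.

Finally, let $\W(s,t)$ be the sum over slots $s+1,\dots,t$ of a fixed function of the external arrivals of the slot.
Let $\Y_s\ge0$ depend only on the arrivals up to slot $s$.
If $c>0$ and $\E[e^{c\W(0,1)}]<1$, bounding a maximum by a sum gives
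\begin{equation}
\label{eq:union}
\E\Big[\exp\Big(c\max_{s\le t}\big[\Y_s+\W(s,t)\big]\Big)\Big]
\le\frac{\sup_s\E[e^{c\Y_s}]}{1-\E[e^{c\W(0,1)}]}.
\end{equation}

\paragraph{Stationary regime}

The following standard facts allow us to work only with the initially empty network.

\begin{lemma}
\label{lem:stationary}
The backlog $\X_t$ of a server converges in distribution to its stationary backlog $\X$.
There are $C,c,\pi_0>0$ such that, for all $t$ and $R$,
\[
\pi_0\,\proba(\X_t\ge R)\le\proba(\X\ge R)\le\proba(\X_t\ge R)+Ce^{-ct}.
\]
If the arrival probabilities are rational, a suitable $c$ can be computed.
\end{lemma}

\begin{proof}
Let $\Y^j_t$ be the number of packets at servers $1,\dots,j$.
Let $\W^j(s,t)$ be the sum of the $\A_f(s,t)$ over the flows that cross server $j$, minus $t-s$.
This walk has bounded steps and negative drift.
By Eqs.~\eqref{eq:conservation} and~\eqref{eq:backlog}, the backlog of server $j$ is at most $1+\max_{s\le t}[\Y^{j-1}_s+\W^j(s,t)]$.
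Eq.~\eqref{eq:union}, the Cauchy--Schwarz inequality and an induction on $j$ give $c_0>0$ with $\sup_t\E[e^{c_0\Y^J_t}]<\infty$.

For $t'\ge t$, compare the network with a copy that is started empty at time $t'-t$ and receives the same arrivals afterwards.
Cut $[t'-t,t']$ into $J$ intervals of length at least $\lfloor t/J\rfloor$.
If, in one of the copies, server $j$ is never empty in the $j$-th interval $[s,s']$, then $\Y^J_s+\W^j(s,s')\ge0$ in that copy.
By Chernoff's bound, these $2J$ events have total probability at most $Ce^{-ct}$.
The constants $c_0$ and $c$ obtained in this way are effective.

Suppose that none of the events occurs, and that servers $1,\dots,j-1$ agree in the two copies from time $s$ on.
Server $j$ then receives the same packets in both copies, so its two backlogs remain ordered.
Both vanish when the larger one does, and server $j$ agrees in the two copies from then on.
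By induction, the copies agree at time $t'$.

The laws of the state at times $t$ and $t'$ are therefore within $Ce^{-ct}$ in total variation.
They converge to a stationary law, and the upper bound follows.
A slot without arrivals has positive probability, so the empty state can be reached from every state and has stationary probability $\pi_0>0$.
This gives the lower bound.
\end{proof}

The decay rate $\delta\in(1,+\infty]$ of a server is the radius of convergence of $\Pi(u)=\E[u^{\X}]$.
Equivalently, $1/\delta=\limsup_R\proba(\X\ge R)^{1/R}$.

\section{Running maxima}
\label{sec:terms}

This section is deterministic.
A \emph{path} is a continuous function $x=(x_1,\dots,x_d)$ on an interval, equal to $0$ at the initial time.
A \emph{term} is an expression built from the variables $x_i$ by subtraction and by the running minimum
\[
(\Min G)(t)=\min_{t'\le t}G(t').
\]
A term $G$ maps a path $x$ to a real function $G(x)$.
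Integer linear combinations of terms are terms, and so is the running maximum $\Max G=-\Min(-G)$.

Three properties follow by induction on a term $G$ with $\ell$ occurrences of variables.
First, $G(\rho x)=\rho G(x)$ for $\rho\ge0$.
Second, $G$ is $\ell$-Lipschitz for the uniform norm.
Third, on any interval, the oscillation of $G(x)$ is at most $\ell$ times the largest oscillation of the $x_i$.

\subsection{Counter machine}

We fix a deterministic counter machine $\machine$ with an undecidable halting set~\cite{Mi67}.
Its input $n\ge1$ is placed in the first counter, and the other counters start at $0$.
Its states are positive integers.
State $1$ is initial and is never entered again, and state $2$ is the halting state.
An instruction leads from a state $q$ to a state $q'$ and adds an integer vector $\Delta$ to the vector $c$ of counters.
It may be conditioned on a test $c_i=0$ or $c_i\ge1$.

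We add a state $0$ and two instructions, from $0$ to $0$ and from $0$ to $1$, that both increment the first counter.
Started in state $0$ with empty counters, the extended machine chooses some $m\ge1$, enters state $1$ after $m$ steps, and then runs $\machine$ on input $m$.

\subsection{Encoding by a term}
\label{subsec:encoding}

Terms are Lipschitz, so they cannot sharply separate a correct computation from a slightly incorrect one.
We let the path propose a computation, and we charge it in proportion to its error.
Simulations that tolerate imprecision are known for hybrid automata~\cite{HR00}.
We also place the possible inputs on a parabola, so that a tangent line selects one of them; a similar device appears in~\cite{Mo26}.

The first two variables are used only through $y_1=\Max x_1$ and $y_2=\Max x_2$.
Each other variable $x_j$ corresponds to one \emph{move} of Table~\ref{tab:moves}, and $m_j=\Max x_j$ is the \emph{amount} of this move.
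The moves act on the following registers: a unit $u$, a switch $s$, a gain $g$, a bonus $h$, and two vectors
\[
V=(\sigma,a,b,c)\quad\text{and}\quad V'=(\sigma',a',b',c').
\]
By definition, a register is the sum of the amounts of the moves that increase it, minus the sum of the amounts of the moves that decrease it.
It is therefore a term.
After $k$ steps of the machine, $V/u$ is meant to hold the state, $2^{-k}$, $4^{-k}$ and the counters.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{.43\linewidth}p{.49\linewidth}}
\hline
Move & Guard\\
\hline
increase $u$, $a$ and $b$ together & the sum of all the other amounts is $\le0$\\
increase or decrease a coordinate of $V'$ (two moves per coordinate) & $s\le0$\\
increase or decrease a coordinate of $V$ (two moves per coordinate) & $s\ge u$\\
increase $s$ (one move per instruction of the extended machine) & $\sigma=qu$, $\sigma'=q'u$, $2a'=a$, $4b'=b$, $c'=c+u\Delta$;\newline $c_i=0$ or $c_i\ge u$, according to the test, if any;\newline $a'\le y_1$ and $u\le y_2$, if $q'=1$\\
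decrease $s$ & $V=V'$\\
increase $g$ & $s\le0$, $\sigma=u$, $g\le2a-b$, $g\le u$\\
increase $h$ & $s\le0$, $\sigma=2u$, $h\le b$, $h\le u$\\
\hline
\end{tabular}
\caption{The moves and their guards.}
\label{tab:moves}
\end{table}

We write the guard of move $j$ as a list of inequalities $L\le0$, with two inequalities for each equality.
Each $L$ is a term.
We can thus define the terms
\begin{equation}
\label{eq:F}
\nu=\sum_j\ \sum_{L\text{ in the guard of }j}\Max\big(L-(m_j-x_j)\big)
\qquad\text{and}\qquad
F=g+h-22\,\nu .
\end{equation}
Every summand of $\nu$ is non-negative.
The term $F$ does not depend on the input of $\machine$, which will only enter through the two coefficients
\begin{equation}
\label{eq:k}
k_1=2-2\tau\quad\text{and}\quad k_2=\tau^2,\qquad\text{where }\tau=2^{-n}.
\end{equation}
We write $k\cdot y$ for $k_1y_1+k_2y_2$.

\begin{lemma}
\label{lem:term}
Let $n\ge1$.
\begin{enumerate}
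\item If $\machine$ halts on $n$, let $\bar y=(\tau,1)$.
There are $\bar h>0$ and piecewise linear paths $x_3,\dots,x_d$ on $[0,1]$ such that $F(x)(1)=k\cdot\bar y+\bar h$ for all paths $x_1,x_2$ with $(y_1,y_2)=\bar y$ on $[1/2,1]$.
\item If $\machine$ does not halt on $n$, then $F(x)(T)\le k\cdot y(T)$ for every path $x$ and every time $T$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of 1]
We perform moves one at a time.
We first raise $u$ to $1$, and then follow the computation of the extended machine that chooses the input $n$.
For each step, we set $V'$ to the next configuration, raise $s$ to $1$, set $V$ to $V'$, and lower $s$ to $0$.
In state $1$, we raise $g$ to $2\tau-\tau^2=k\cdot\bar y$.
In state $2$, we raise $h$ to the current value $\bar h>0$ of $b$.
Each guard holds throughout the corresponding move.

Let $B>0$ exceed all the values taken by the terms $L$ in this process.
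We keep the variables $x_j$, $j\ge3$, at $0$ until time $1/2$, and then lower them all to $-B$.
So far, every $L$ is non-positive.
To perform move $j$, we raise $x_j$ to the required new value of $m_j$, and then lower it by $B$.
We have $L\le m_j-x_j$ at all times, for each $L$ in the guard of $j$.
Hence $\nu=0$ and $F=g+h$.
\end{proof}

\begin{proof}[Proof of 2]
In this proof, $\nu$ stands for $\nu(T)$.
Say that move $j$ is \emph{active} when $x_j=m_j$.
At such a time, each inequality of its guard holds up to an error $\nu$.
An amount is constant on any interval where its move is never active.
Moreover, each move is active at some time when its amount has its final value.

In particular, $g(T)+h(T)\le2u(T)+2\nu$.
If $u(T)\le4\nu$, then $F(x)(T)\le0$ and we are done.
Otherwise, we may assume by homogeneity that $u(T)=1$ and $\nu<1/4$.
Let $t_0$ be a time at which the first move is active and $u=1$.
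By its guard, $|s|$, $g$ and $h$ are at most $\nu$ at time $t_0$, and $V$ is within $\nu$ of $(0,1,1,0)$ in each coordinate.
After $t_0$, we have $u=1$.
Thus $V$ cannot change while $s\le2/3$, and $V'$ cannot change while $s\ge1/3$.

\emph{Extracting a computation.}
Let $t'_i$ be the first time after $t_i$ with $s=2/3$, and $t_{i+1}$ the first time after $t'_i$ with $s=1/3$, as long as these times exist.
The vector $V$ has a constant value $V^i$ on $[t_i,t'_i]$, or on $[t_i,T]$ if $t'_i$ does not exist.
These intervals contain every time after $t_0$ at which $s\le\nu$.

Suppose that $t_{i+1}$ exists.
The vector $V'$ is constant from the last visit of $s$ to $1/3$ before $t'_i$ until $t_{i+1}$.
Between this visit and $t'_i$, the move of some instruction is active.
Hence $(V^i,V')$ satisfies the guard of this instruction up to $\nu$.
Between the last visit of $s$ to $2/3$ before $t_{i+1}$ and $t_{i+1}$, we have $V=V^{i+1}$, and the move that decreases $s$ is active at some time.
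Hence $V^{i+1}$ is within $\nu$ of $V'$.

Since $3\nu<1$, the instructions found in this way link a sequence of states $q_0=0,q_1,q_2,\dots$
Let $\hat c^{\,i}$ be the sum of the vectors $\Delta$ of the first $i$ instructions.
By induction on $i$,
\begin{equation}
\label{eq:errors}
|\sigma^i-q_i|\le2\nu,\quad|a^i-2^{-i}|\le3\nu,\quad|b^i-4^{-i}|\le3\nu,\quad\|c^i-\hat c^{\,i}\|_\infty\le(2i+1)\nu .
\end{equation}
If $2i\nu<1$, the integer vectors $\hat c^{\,0},\dots,\hat c^{\,i-1}$ pass the corresponding tests exactly.
The first $i$ instructions are then a true computation.

\emph{Bounding the gain.}
After $t_0$, the move of $g$ can be active only when $V=V^i$ with $q_i=1$, and the move of $h$ only when $V=V^i$ with $q_i=2$.
If no $q_i$ equals $1$, then none equals $2$, so that $g(T)+h(T)\le2\nu$ and we are done.
Otherwise, $q_m=1$ for a unique $m$, and we put $\omega=2^{-m}$.
The guard of the instruction that enters state $1$ gives $y_1(T)\ge\omega-3\nu$ and $y_2(T)\ge1-\nu$.
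Either $g(T)\le\nu$, or the guard of $g$ applies to $g(T)$ and $V^m$.
In both cases, $g(T)\le2\omega-\omega^2+10\nu$.
Therefore
\begin{equation}
\label{eq:gain}
g(T)-k\cdot y(T)\le2\omega-\omega^2-(2-2\tau)\omega-\tau^2+17\nu=-(\omega-\tau)^2+17\nu .
\end{equation}

\emph{Bounding the bonus.}
Either $h(T)\le\nu$, or $h(T)\le4^{-i}+4\nu$ for some $i>m$ with $q_i=2$.
If $2i\nu\ge1$, then $4^{-i}\le\nu$.
If $2i\nu<1$, then $\machine$ halts on $m$, so that $m\ne n$ and $4^{-i}\le4^{-m-1}\le(\omega-\tau)^2$.
In all cases, $h(T)\le(\omega-\tau)^2+5\nu$.
Adding this to Eq.~\eqref{eq:gain} proves the claim.
\end{proof}

\section{The priority network}
\label{sec:network}

We now turn the term $F$ into a network.
Let $\ell$ be the number of occurrences of variables in $F$, and let $K=2\ell+1$.
For an integer $N$, we set
\[
\lambda=N^{-2},\qquad\varepsilon=N^{-3},\qquad\eta=N^{-4}.
\]
Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $F$.
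The integer $N$ is fixed, and large enough in terms of these constants.

\subsection{Queueing model}
\label{subsec:cells}

All flows are Bernoulli.
Two flows, with rates $1/2$ and $p$, cross every server.
We denote their union by $P$.
The other flows are called \emph{thin}, and each has a \emph{nominal rate}.
They include a reference flow $r$, and two flows $a_i$ and $b_i$ for each variable $x_i$, all with nominal rate $\lambda$.
The rate of a thin flow is its nominal rate, except for $a_1$ and $a_2$, whose rates are $\alpha_1$ and $\alpha_2$.
The parameters $(p,\alpha_1,\alpha_2)$ range over the box $\mathcal{B}$ defined by
\[
\big|p-(1/2-3\lambda-\varepsilon)\big|\le\eta,
\qquad
\lambda-\eta/2\le\alpha_1,\alpha_2\le\lambda .
\]

Each node of the syntax tree of $F$ has a \emph{cell} made of two servers, shown in \figurename~\ref{fig:cell}.
The cells are ordered so that children come before their parent.
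A \emph{filler} flow $v$, which belongs to this cell only, crosses both servers.
The first server is also crossed by $r$ and possibly by a flow $f$.
The second server is also crossed by a flow $w$, called the \emph{carrier} of the cell, and possibly by a flow $f'$.
These flows are chosen as follows.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccccc}
\hline
Node & $f$ & $f'$ & Carrier $w$ & Nominal rate of $v$\\
\hline
$x_i$ & $a_i$ & $b_i$ & new flow & $\lambda$\\
$G'-G''$ & carrier of $G'$ & carrier of $G''$ & new flow & $\lambda$\\
$\Min G'$ & none & none & carrier of $G'$ & $2\lambda$\\
\hline
\end{tabular}
\end{center}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=stealth]
\draw[rounded corners,fill=black!7] (1.5,-.4) rectangle (2.7,2.5);
\draw[rounded corners,fill=black!7] (6,-1.1) rectangle (7.2,2.5);
\node at (2.1,2.8) {first server};
\node at (6.6,2.8) {second server};
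\draw[->,thick] (.5,2.1) node[left] {$P$} -- (8.2,2.1);
\draw[->] (.5,1.4) node[left] {$r$} -- (3.5,1.4);
\draw[->] (.5,.7) node[left] {$f$} -- (3.5,.7);
\draw[->] (5.2,.7) node[left] {$f'$} -- (8.2,.7);
\draw[->] (.5,0) node[left] {$v$} -- (8.2,0);
\draw[->] (5.2,-.7) node[left] {$w$} -- (8.2,-.7);
\end{tikzpicture}
\caption{A cell, with priorities decreasing from top to bottom. While the first server is busy, the capacity left to $w$ is about $r+f-f'$.}
\label{fig:cell}
\end{figure}

Every new carrier has nominal rate $\lambda+(K+1)\eta$.
After the cells comes a last server, the \emph{target}.
It is crossed by $P$, by the carrier of the root, and by a new flow $z$ with nominal rate $2\lambda-\varepsilon$.
Each flow visits exactly the servers where it has been mentioned, in increasing order.
From now on, $\X_t$, $\X$ and $\delta$ refer to the total backlog of the target.

All servers use the same priority order.
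It starts with the two flows of $P$, then $r$, $z$, the $a_i$ and $b_i$, and the fillers of the $\Min$ cells.
Then, for each of the other cells in turn, come its filler and its new carrier.
In every cell, $v$ is thus last at the first server and $w$ is last at the second.

No server is crossed by more than five flows.
The load is $1-\varepsilon+O(\eta)$ in the cells and $1-2\varepsilon+O(\eta)$ at the target, so all loads are less than $1$ on $\mathcal{B}$.

\subsection{Kernel equation}
\label{subsec:kernel}

We compare the target with a single queue fed directly by $P$, $r$ and $z$.
By~\cite[Theorem~1]{BCPM18}, the decay rate of that queue is the solution $\beta>1$ of
\begin{equation}
\label{eq:kernel}
A_P(u)A_r(u)A_z(u)=u .
\end{equation}
Let $\bS(s,t)=\A_{P,r,z}(s,t)-(t-s)$ and $\psi(\vartheta)=\log\E[e^{\vartheta\bS(0,1)}]$.
The function $\psi$ is strictly convex, with $\psi(0)=0$, $\psi'(0)=-2\varepsilon+O(\eta)$, and $\psi''\ge c$ on $[0,1]$.
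It therefore has a unique positive zero, and
\[
\theta:=\log\beta=O(\varepsilon),\qquad\mu:=\psi'(\theta)>0 .
\]

To \emph{tilt} a Bernoulli flow by $\vartheta$ is to multiply its odds by $e^\vartheta$.
If $|\vartheta|\le2\theta$, this changes the rate of $P$ by $O(\varepsilon)$, and the rate of a thin flow by $O(\varepsilon\lambda)$, which is less than $\eta/2$.
We pass the coefficients of Eq.~\eqref{eq:k} to the network by choosing
\begin{equation}
\label{eq:alpha}
\frac{\alpha_i}{1-\alpha_i}=\beta^{-k_i}\frac{\lambda}{1-\lambda},\qquad i=1,2 .
\end{equation}
For every $\tau\in(0,1/2]$, these rates lie in $[\lambda-\eta/2,\lambda)$.
With this choice,
\begin{equation}
\label{eq:swap}
\exp\big(\theta k_i[\A_{a_i}(s,t)-\A_{b_i}(s,t)]\big)
\end{equation}
is exactly the likelihood ratio for exchanging the rates of $a_i$ and $b_i$ in slots $s+1,\dots,t$.

\subsection{Sample paths of the cells}
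\label{subsec:tracking}

Let $\Z_t$ be the number of packets in the cells at time $t$, not counting the filler packets at first servers.
Fix two times $s<T$.
We define a path $\bx$ on $[s,T]$ by linear interpolation of
\[
\bx_i(t)=\A_{a_i}(s,t)-\A_{b_i}(s,t).
\]
Let $\M$ be the least non-negative number such that, for all integers $s\le t'\le t\le T$,
\begin{equation}
\label{eq:M}
\A_P(t',t)\le(1-5\lambda/2)(t-t')+\M
\quad\text{and}\quad
\big|\A_f(t',t)-\lambda_f(t-t')\big|\le\eta(t-t')+\M
\end{equation}
for every thin flow $f$, where $\lambda_f$ is its nominal rate.
Finally, let
\[
\D=\max_{s\le t\le T}\big[(1-3\lambda+\varepsilon/2)(t-s)-\A_P(s,t)\big]
\qquad\text{and}\qquad
\Omega=1+\Z_s+\M+\D .
\]
The deficit $\D$ is small when $P$ runs far enough above its mean to overload the first server of every cell.
The next lemma says that the network then evaluates $F$.
It holds for every realization of the arrivals.

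\begin{lemma}
\label{lem:tracking}
The total input of the target satisfies
\[
\In(s,T)-(T-s)=\bS(s,T)+F(\bx)(T)+O(\Omega).
\]
\end{lemma}

\begin{proof}
For a subterm $G$ of $F$, and also for $G=0$, let $\Gamma_G(t)=\A_r(s,t)+G(\bx)(t)$.
By Eq.~\eqref{eq:M} and the oscillation bound for terms,
\begin{equation}
\label{eq:signal}
\big|\Gamma_G(t)-\Gamma_G(t')-\lambda(t-t')\big|\le K\eta(t-t')+K\M,
\qquad s\le t'\le t\le T.
\end{equation}
We prove two claims by induction on the cells, uniformly in $t\in[s,T]$.
\begin{itemize}
\item At each server of the cell, all flows but the last have backlog $O(\Omega)$.
\item If $G$ is the subterm of the cell, its carrier has output $\Out_w(s,t)=\Gamma_G(t)+O(\Omega)$.
\end{itemize}

The flows $P$, $r$, $a_i$ and $b_i$ are never last in a cell.
By the first claim and Eq.~\eqref{eq:conservation}, their inputs to the current cell are within $O(\Omega)$ of their external arrivals.
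The carriers of the children come directly from their cells, and the second claim describes them.
Hence the inputs of $r$, $f$ and $f'$ satisfy Eq.~\eqref{eq:signal}, with $O(\Omega)$ in place of $K\M$.

At the first server, the flows other than $v$ bring at most
\[
(1-\lambda/2+2K\eta)(t-t')+O(\Omega)\le t-t'+O(\Omega)
\]
packets between $t'$ and $t$.
Their backlog is at most $\Z_s$ at time $s$, so it remains $O(\Omega)$ by Eq.~\eqref{eq:backlog}.
By the definition of $\D$, all the flows together bring at least
\[
(1+\varepsilon/2-3K\eta)(t-s)-O(\Omega)\ge t-s-O(\Omega)
\]
packets between $s$ and $t$.
By Eq.~\eqref{eq:unused}, the server is idle during $O(\Omega)$ slots.
It thus sends $t-s-\In_{r,f}(s,t)+O(\Omega)$ packets of $P$ and $v$ to the second server.

Let $\Gamma=\Gamma_0$ in a $\Min$ cell, and $\Gamma=\Gamma_G$ in the other cells.
In each of the three cases,
\[
\In_{r,f}(s,t)-\In_{f'}(s,t)=\Gamma(t)+O(\Omega).
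\]
At the second server, the leading group formed by $P$, $f'$ and $v$ therefore has input $t-s-\Gamma(t)+O(\Omega)$.
By Eqs.~\eqref{eq:signal} and~\eqref{eq:backlog}, its backlog is $O(\Omega)$.
This completes the first claim, and shows that $w$ is offered $\Gamma(t)+O(\Omega)$ slots.

If $w$ is a new flow, then $\In_w(s,t)\ge(\lambda+K\eta)(t-s)-\M\ge\Gamma(t)-O(\Omega)$.
By Eq.~\eqref{eq:unused}, it uses all these slots but $O(\Omega)$.
If $G=\Min G'$, then $\In_w(s,t)=\Gamma_{G'}(t)+O(\Omega)$, and the backlog of $w$ at time $s$ is at most $\Z_s$.
Eq.~\eqref{eq:unused} now gives
\[
\Out_w(s,t)=\Gamma_0(t)-\max_{s\le t'\le t}\big(-G'(\bx)(t')\big)+O(\Omega)=\Gamma_G(t)+O(\Omega),
\]
because the maxima over integer and real times differ by $O(1)$.
This proves the second claim.

The target thus receives $\A_P(s,T)+\Gamma_F(T)+\A_z(s,T)+O(\Omega)$ packets.
\end{proof}

\subsection{Error terms}
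\label{subsec:errors}

We show that $\M$ and $\Z_s$ have exponential moments of order $c\lambda$, which is much larger than $\theta$.
Call a random variable $\xi$ \emph{tame} if $|\xi|\le C$, $\E[\xi]<0$ and $\lambda\E[\xi^2]\le C|\E[\xi]|$.
Since $e^x\le1+x+x^2$ for $|x|\le1$, a tame variable satisfies $\E[e^{c\lambda\xi}]<1$ for all small enough $c$.
As $\eta=\lambda^2$, a variable bounded by $C$ is tame in each of the following cases:
\begin{equation}
\label{eq:tame}
\E[\xi]\le-\lambda/4,
\qquad\text{or}\qquad
\E[\xi]\le-\eta/2\ \text{ and }\ \E[\xi^2]=O(\lambda).
\end{equation}

A \emph{nearby law} is a law under which the arrivals are independent Bernoulli variables, with rates that may depend on time, subject to two conditions.
Each thin flow has rate within $\eta/2$ of its nominal rate, and $P$ has rate at most $1-11\lambda/4$.
Under such a law, $\M$ is the maximum of $O((T-s+1)^2)$ sums of independent variables that satisfy Eq.~\eqref{eq:tame}.
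Hence
\begin{equation}
\label{eq:Mmoment}
\widetilde{\E}\big[e^{c\lambda\M}\big]\le C(T-s+1)^2
\qquad\text{under every nearby law.}
\end{equation}

\begin{lemma}
\label{lem:residue}
Under the original law, $\sup_t\E[e^{c\lambda\Z_t}]<\infty$ for some $c>0$ that does not depend on $N$.
\end{lemma}

\begin{proof}
Call a non-negative adapted process \emph{light} if it has this property; the supremum may depend on $N$.
A sum of two light processes is light.
By Eq.~\eqref{eq:union}, if $\Y$ is light and the walk $\W$ has tame steps, then $\max_{s\le t}[\Y_s+\W(s,t)]$ is light.

Suppose that the contribution to $\Z$ of the cells before a given cell is light.
The walk $\A_{P,r,f}(s,t)-(t-s)$ has drift at most $-\lambda/2$.
By Eqs.~\eqref{eq:conservation} and~\eqref{eq:backlog}, the backlog of $P$, $r$ and $f$ at the first server is light.
Let $\Y$ be the sum of this backlog and of the contribution of the earlier cells.
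Let $\X'$ and $\X''$ be the total backlogs of the two servers.
It remains to prove that $\X''$ is light.

We use the walks
\[
\W(s,t)=\A_{P,r,f,v}(s,t)-(t-s)
\qquad\text{and}\qquad
\W'(s,t)=\A_{f',w}(s,t)-\A_{r,f}(s,t).
\]
Their drifts are at most $-\varepsilon/2$ and $(K+2)\eta$, respectively.
Let $\kappa=(2K+6)/N\le1$.
The steps of $\kappa\W$ and of $\W'+\kappa\W$ have mean at most $-\eta$ and second moment $O(\lambda)$, so they are tame.
As $\kappa\X'_t\le1+\max_{s\le t}[\Y_s+\kappa\W(s,t)]$, the process $\kappa\X'$ is light.

Let $\Idle(s,t)$ be the number of idle slots of the first server.
We have
\[
\Idle(s,t)\ge\kappa\,\Idle(s,t)\ge-\kappa\big(\X'_s+\Y_s+\W(s,t)\big).
\]
The first server also serves at least $\A_{r,f}(s,t)-\Y_t$ packets of $r$ and $f$, which do not go to the second server.
The total input of the second server is therefore at most
\[
(t-s)-\Idle(s,t)+\W'(s,t)+\Y_s+\Y_t .
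\]
By Eq.~\eqref{eq:backlog},
\[
\X''_t\le1+\Y_t+\max_{s\le t}\big[2\Y_s+\kappa\X'_s+(\W'+\kappa\W)(s,t)\big],
\]
and the right-hand side is light.
\end{proof}

\subsection{Asymptotic performance}
\label{subsec:perf}

Let $n\ge1$, let $p$ be any real number in its range, and define $\alpha_1$ and $\alpha_2$ by Eqs.~\eqref{eq:k} and~\eqref{eq:alpha}.
We will prove that
\begin{equation}
\label{eq:dichotomy}
\delta=\beta\ \text{ if $\machine$ does not halt on $n$},
\qquad
\delta<\beta\ \text{ if $\machine$ halts on $n$}.
\end{equation}

\paragraph{Upper bound on the tail}

Assume that $\machine$ does not halt on $n$.
Suppose that $\X_T>0$, and let $s<T$ be the last time at which the target is empty.
For $s<t\le T$, we have $1\le\X_t=\In(s,t)-(t-s)+1$.
With $w$ the carrier of the root, Eqs.~\eqref{eq:conservation} and~\eqref{eq:M} give
\[
t-s\le\Z_s+\A_{P,w,z}(s,t)\le\Z_s+\A_P(s,t)+(3\lambda-\varepsilon/2)(t-s)+2\M .
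\]
Hence $\D\le\Z_s+2\M$.
In other words, the target can only stay busy in the regime where the cells work correctly.
Lemmas~\ref{lem:tracking} and~\ref{lem:term} now yield
\begin{equation}
\label{eq:pathwise}
\X_T\le\bS(s,T)+k_1\max_{[s,T]}\bx_1+k_2\max_{[s,T]}\bx_2+C(1+\Z_s+\M).
\end{equation}

Let $0<\vartheta<\theta$.
We sum over the possible values of $s$ and of the times $t_1,t_2$ of the two maxima.
For a fixed $s$, the variable $\Z_s$ is independent of the later arrivals, so that
\[
\E[e^{\vartheta\X_T}]\le1+\sum_{s<T}\E\big[e^{C\theta(1+\Z_s)}\big]
\sum_{s\le t_1,t_2\le T}\E\big[e^{\vartheta\bS(s,T)+\theta k_1\bx_1(t_1)+\theta k_2\bx_2(t_2)}\,e^{C\theta\M}\big].
\]
By Eq.~\eqref{eq:swap}, the last expectation equals $e^{(T-s)\psi(\vartheta)}\,\widetilde{\E}[e^{C\theta\M}]$.
Under the new law, $P$, $r$ and $z$ are tilted by $\vartheta$, and the rates of $a_i$ and $b_i$ are exchanged until time $t_i$, for $i=1,2$.
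This is a nearby law.
Since $\theta=O(\lambda/N)$, we have $C\theta\le c\lambda$, and we can apply Eq.~\eqref{eq:Mmoment} and Lemma~\ref{lem:residue}.
For a constant $C'$ that may depend on the rates, but not on $T$ or $\vartheta$,
\[
\E[e^{\vartheta\X_T}]\le C'\sum_{j\ge0}(j+1)^4e^{j\psi(\vartheta)}\le\frac{24\,C'}{(1-e^{\psi(\vartheta)})^5}.
\]
For large $R$, we take $\vartheta=\theta-1/R$, so that $\psi(\vartheta)\sim-\mu/R$.
Markov's inequality and the limit $T\to\infty$ give
\begin{equation}
\label{eq:upper}
\sup_{R\ge1}R^{-5}\beta^{R}\,\proba(\X\ge R)<\infty .
\end{equation}
In particular, $\delta\ge\beta$.

\paragraph{Lower bound on the tail}

We take $s=0$, so that $\Z_s=0$, and let $T\to\infty$.
Tilt $P$, $r$ and $z$ by $\theta$ in the first $T$ slots.
This is a nearby law, under which $\bS$ has drift $\mu>0$.
The rate of $P$ is then at least $1-3\lambda+\varepsilon-\eta$, which exceeds $1-3\lambda+\varepsilon/2$.
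By the law of large numbers and Eq.~\eqref{eq:Mmoment}, $\Omega/T\to0$ in probability.
This remains true if we also modify the rates of the $a_i$ and $b_i$, provided that the law is still nearby.

Suppose that, under such a law, $\bx(T\,\cdot)/T$ converges in probability to a path $\bar x$, uniformly on $[0,1]$.
Suppose also that the log-likelihood ratio, divided by $T$, converges in probability to a number $I$.
Since $\X_T\ge\In(0,T)-T$, Lemma~\ref{lem:tracking} shows that, for every $\zeta<\mu+F(\bar x)(1)$, the event $\X_T\ge\zeta T$ has probability tending to $1$.
Under the original law, its probability is then at least $e^{-(I+o(1))T}$.
By Lemma~\ref{lem:stationary},
\begin{equation}
\label{eq:lower}
\log\delta\le\frac{I}{\mu+F(\bar x)(1)},
\end{equation}
provided that the denominator is positive.

Without any further modification, $\bar x_1$ and $\bar x_2$ are decreasing and the other $\bar x_j$ vanish.
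Then $F(\bar x)=0$ and $I=\theta\mu$.
Thus $\delta\le\beta$, whether $\machine$ halts or not.

Assume now that $\machine$ halts on $n$.
Take $\bar y$, $\bar h$ and $x_3,\dots,x_d$ from Lemma~\ref{lem:term}, and a small $\rho>0$.
We make two modifications.
\begin{itemize}
\item For $i=1,2$, we exchange the rates of $a_i$ and $b_i$ until time $T\rho\bar y_i/(\lambda-\alpha_i)$, which is less than $T/2$.
The path $\bar x_i$ rises to $\rho\bar y_i$ and then decreases.
By Eq.~\eqref{eq:swap}, this adds $\theta k_i\rho\bar y_i$ to $I$.
\item For $j\ge3$, we give $a_j$ the rate $\lambda+\rho\dot x_j(t/T)$ in slot $t$, where $\dot x_j$ is the left derivative.
Then $\bar x_j=\rho x_j$.
The relative entropy between two Bernoulli laws is locally quadratic, so this adds $o(\rho)$ to $I$ as $\rho\to0$, for fixed $n$ and $N$.
\end{itemize}
For small $\rho$, the law is nearby.
By homogeneity, $F(\bar x)(1)=\rho(k\cdot\bar y+\bar h)$, and Eq.~\eqref{eq:lower} becomes
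\[
\log\delta\le\frac{\theta(\mu+\rho\,k\cdot\bar y)+o(\rho)}{\mu+\rho\,k\cdot\bar y+\rho\bar h}.
\]
This is less than $\theta$ for small $\rho$.
However long the computation is, performing it slowly enough costs less than the bonus it earns.
Eq.~\eqref{eq:dichotomy} is proved.

\paragraph{Choice of the rates}

The root $\beta$ is a continuous and strictly decreasing function of $p$, so its values fill a non-trivial interval.
Given $n$, we enumerate the rational numbers $\gamma>1$, set $u=\gamma^{4^n}$, and solve Eq.~\eqref{eq:kernel}, which is linear in $p$.
We stop as soon as $p$ is in its range, which eventually happens by density.
Then $p$ and $\beta=\gamma^{4^n}$ are rational.
So are $\alpha_1$ and $\alpha_2$, because $4^nk_1$ and $4^nk_2$ are integers.
We have obtained our main result.

\begin{theorem}
\label{th:undecidable}
Consider the fixed feed-forward network of \S\ref{subsec:cells}.
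It has unit-rate servers, one static priority order, and independent Bernoulli flows, at most five per server.
Its rates are fixed rational numbers, except for $(p,\alpha_1,\alpha_2)\in\mathcal{B}$, and all its loads are less than $1$.

From any $n\ge1$, one can compute a rational point of $\mathcal{B}$ and a rational $\beta>1$ such that the stationary backlog $\X$ of the last server, with decay rate $\delta$, behaves as follows.
\begin{enumerate}
\item If $\machine$ does not halt on $n$, then $\delta=\beta$, and $\proba(\X\ge R)$ is at most a constant multiple of $R^5\beta^{-R}$ for $R\ge1$.
\item If $\machine$ halts on $n$, then $\delta<\beta$.
\end{enumerate}
Hence, given a rational point of $\mathcal{B}$ and a rational number $\beta$, it is undecidable whether $\delta=\beta$, and also whether $\delta\ge\beta$.
\end{theorem}

\paragraph{Closed formulas}

An expansion of the real field is \emph{o-minimal} if every subset of $\mathbb{R}$ that it defines by a first-order formula is a finite union of points and intervals.
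The real field itself, which defines the semi-algebraic sets, is o-minimal.
By a theorem of Speissegger~\cite{S99}, any o-minimal expansion remains o-minimal when the exponential function is added.

Suppose that $\delta$ is definable in such a structure, and fix $p$.
By Eqs.~\eqref{eq:k} and~\eqref{eq:alpha}, the set of $\tau\in(0,1/2]$ for which $\delta=\beta$ is definable with the help of the exponential.
It is thus a finite union of points and intervals.
By Eq.~\eqref{eq:dichotomy}, the halting set of $\machine$ is then finite or cofinite, which is false.

\begin{theorem}
\label{th:formula}
For the same network, the function $(p,\alpha_1,\alpha_2)\mapsto\delta$ on $\mathcal{B}$ is not definable in any o-minimal expansion of the real field.
In particular, it is not semi-algebraic.
\end{theorem}

For bounded arrivals, the expressions for the decay rates in~\cite{BCPM18} are semi-algebraic.
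The same holds for anything obtained from finitely many polynomial kernel equations by selecting real roots or branch points and comparing them.
Theorem~\ref{th:formula} excludes all such answers.
It also excludes any optimization problem in a fixed number of real variables whose objective and constraints are built from arithmetic operations, exponentials and logarithms.

\section{Approximation of the decay rate}
\label{sec:approx}

We return to an arbitrary network of \S\ref{sec:model}, with FIFO or priority servers, and to the backlog $\X$ of any of its servers.
The variational formula below follows the classical approach of~\cite{C95,Ma98}.
We derive it with explicit error bounds, which turn it into an algorithm.

\subsection{Fluid network}

Let $x=(x_f)$ be a non-decreasing continuous path, viewed as the cumulative arrivals of the flows.
In the fluid network, a leading group has cumulative output
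\[
\Out(t)=\min_{s\le t}\big[\In(s)+t-s\big].
\]
At a priority server, this gives the output of each flow by difference.
At a FIFO server, $\Out_f(t)=\In_f(\sigma)$, where $\sigma\le t$ is any time such that $\In(\sigma)=\Out(t)$ for the total input and output.
Let $q_t(x)$ be the fluid backlog of the chosen server at time $t$.
The slotted network, with linearly interpolated counts, satisfies the same relations up to bounded errors.

The output of a leading group is $1$-Lipschitz in its input, for the uniform norm.
At a FIFO server, consider two inputs $\In$ and $\In'$, with corresponding times $\sigma$ and $\sigma'$.
Since all the components are non-decreasing,
\[
|\In_f(\sigma)-\In_f(\sigma')|\le|\In(\sigma)-\In(\sigma')|\le|\Out(t)-\Out'(t)|+\|\In-\In'\|_\infty .
\]
By induction on the servers, $q_t$ is $L$-Lipschitz for a computable integer $L$ that does not depend on $t$.
The same induction, with the bounded errors included, shows that $\X_t-q_t(\A(0,\cdot))$ is bounded uniformly in $t$.
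Finally, the fluid relations are invariant when time and space are scaled by the same factor.

\subsection{Computation of \texorpdfstring{$\delta$}{delta}}

Let $\Lambda^*(v)$ be the least relative entropy, with respect to the law of the arrival vector of one slot, of a law with mean $v$.
Let $I_H(x)=\int_0^H\Lambda^*(\dot x(t))\,dt$ if $x$ is absolutely continuous, and $I_H(x)=+\infty$ otherwise.
Mogulskii's theorem~\cite[Theorem~5.1.2]{DZ98} states that the interpolated paths $\A(0,R\,\cdot)/R$ satisfy a large deviation principle on $[0,H]$, for the uniform norm, with speed $R$ and rate function $I_H$.
With $\inf\emptyset=+\infty$, set
\[
\theta^*=\inf\big\{I_H(x)/q_H(x)\ :\ H\ge1\text{ an integer},\ q_H(x)>0\big\}.
\]

The lower bounds of this principle and of Lemma~\ref{lem:stationary} give $\liminf_R\frac1R\log\proba(\X\ge R)\ge-\theta^*$.
The upper bounds, with $t=HR$, give
\begin{equation}
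\label{eq:truncation}
\limsup_{R\to\infty}\frac1R\log\proba(\X\ge R)\le-\min\Big(cH,\ \inf\{I_H(x):q_H(x)\ge\zeta\}\Big)
\end{equation}
for all $\zeta\in(0,1)$, where $c$ is the constant of Lemma~\ref{lem:stationary}.
The infimum is at least $\zeta\theta^*$.
Letting $H\to\infty$ and $\zeta\to1$, we see that $\frac1R\log\proba(\X\ge R)$ tends to $-\theta^*$.
Thus $\log\delta=\theta^*$.

Assume now that the arrival probabilities are rational, and let $H\ge3$.
We can construct a finite set $\mathcal{P}$ of rational polygonal paths of finite cost on $[0,H]$, with the following property.
For every $x$ with $I_H(x)<\infty$, some $\hat x\in\mathcal{P}$ satisfies
\[
\|x-\hat x\|_\infty\le\frac1{LH}
\qquad\text{and}\qquad
I_H(\hat x)\le I_H(x)+\frac1H .
\]
Indeed, the slopes of $x$ are bounded by the largest batch size.
Interpolating $x$ on a fine time grid therefore moves it by a known small distance, and does not increase its cost, by convexity.
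Each slope of the interpolation is the mean of a law on a fixed finite set, and we choose one with least relative entropy.
We round this law to a fine rational grid.
The error is controlled, because the relative entropy has a computable modulus of continuity on this simplex.

For $\hat x\in\mathcal{P}$, all the inputs and outputs of the fluid network are rational polygonal paths, so $q_H(\hat x)$ can be computed exactly.
Let $\theta_H\in[0,+\infty]$ be the least cost of a path $\hat x\in\mathcal{P}$ with $q_H(\hat x)\ge1-2/H$.
It can be computed to any precision.
Eq.~\eqref{eq:truncation} with $\zeta=1-1/H$, and the definition of $\theta^*$, give
\[
\min\Big(cH,\ \theta_H-\frac1H\Big)\le\log\delta\le\frac{\theta_H}{1-2/H}.
\]
The length of the resulting interval for $1/\delta$ tends to $0$ as $H\to\infty$, uniformly in the value of $\theta_H$.

\begin{theorem}
\label{th:approx}
Consider a feed-forward network of unit-rate FIFO or static priority servers, with independent flows, bounded i.i.d.\ arrivals, and all loads less than $1$.
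At every server, $\proba(\X\ge R)^{1/R}$ converges to $1/\delta$.
There is an algorithm that, given such a network with rational arrival probabilities, one of its servers and a rational precision, computes $1/\delta$ to that precision.
\end{theorem}

The problem of Theorem~\ref{th:undecidable} is therefore exactly as hard as the halting problem, since an inequality $\delta\ne\beta$ is always detected in finite time.
Moreover, a non-zero integer polynomial that vanishes at $\delta$ would give a computable lower bound on $|\delta-\beta|$ whenever $\delta\ne\beta$.
Together with Theorem~\ref{th:approx}, it would decide equality.
This gives the following consequence, in the spirit of a remark of~\cite{G07} on stationary probabilities.

\begin{corollary}
For the network of \S\ref{subsec:cells}, no algorithm maps every rational point of $\mathcal{B}$ to a non-zero integer polynomial that vanishes at $\delta$.
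\end{corollary}

\section{Conclusion}

We have shown that exact tail analysis cannot cover all feed-forward priority networks, even with unit-rate servers and independent Bernoulli flows.
The obstruction appears at the first step of singularity analysis, which is to locate the dominant singularity, and it appears in a single fixed network.
The decay rate can still be approximated, although our algorithm is an exhaustive search and we claim no efficiency for it.

The construction needs priorities, routes that skip servers and meet again, and loads close to $1$.
We do not know whether undecidability persists when all servers are FIFO, when the loads are small, or in a tandem where each flow crosses an interval of servers.
The last case includes the tandems without aggregation left open in~\cite{BCPM18}, for which exact formulas may still exist.

\end{document}
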